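# A SHORT PROOF OF THE GAUSSIAN LIMIT IN MULTI-TASK DECISION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marano and Sayed showed that the cooperative and the isolated status of an agent in a multi-task decision network, once centered and rescaled, become jointly Gaussian at steady-state as the step-size vanishes. Their theorem assumes independent observations with strictly positive distributions on a finite alphabet, constant states of nature, and error-free clustering. We prove it under the same assumptions by a single Taylor expansion, which gives the Gaussian law and its covariance matrix together. No central limit theorem is invoked, and no Lindeberg or Lyapunov condition has to be checked. We also prove that the steady-state distribution and the limits defining the covariance exist.

**Index Terms**— Diffusion schemes, multi-task networks, asymptotic normality, moment generating functions.

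## 1. INTRODUCTION

In a multi-task decision network, the agents are divided into clusters, and each cluster observes data generated by its own state of nature. In the scheme of Marano and Sayed [1], an agent keeps two running averages of log-likelihoods. One uses only its own data and serves to recognize the neighbors from its cluster. The other is combined with the averages of those neighbors and serves to make the decision. The main theorem of [1] gives the joint Gaussian limit of the two averages for small step-sizes, assuming that the neighbors are recognized correctly. The performance predictions of that paper rest on this limit.

The theorem belongs to a line of results on geometrically discounted sums. The scalar case goes back to Gerber [2], and Katriel [3] gave a proof by contraction in a Fourier metric. Gaussian limits for single-task networks appear in [4, 5], and a multi-task version for the cooperative status appears in [6]. The only proof of the joint statement known to us is the one in [1], which verifies the hypotheses of the Lindeberg–Feller theorem for a triangular array of vectors.

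Here we observe that computing the limit directly takes less work than verifying those hypotheses. The ingredients are known. The time reversal that produces the steady-state is used in [4]. The series for its logarithmic moment generating function appears, in scalar form, in [7], where it serves a large deviations analysis. Expanding such a function to second order is the classical route to the central limit theorem. The rational-function argument at the end of the proof is familiar from discounted dynamic programming [8]. Our contribution is to combine them into a short and complete proof of the theorem of [1].

## 2. MULTI-TASK NETWORK FORMULATION

There are $S$ agents, partitioned into clusters, and $H$ probability mass functions (PMFs) $p_1,\dots,p_H$ on a finite alphabet $\mathcal X$. At time $i=1,2,\dots$, agent $k$ observes $\mathbf x_k(i)\in\mathcal X$. The observations are independent over time and across agents. Within a cluster they all follow the same PMF, which does not change with time. Define

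$$
\mathbf d_k(i)\triangleq\big[\log p_1(\mathbf x_k(i)),\dots,\log p_H(\mathbf x_k(i))\big]^T. \tag{1}
$$

For a step-size $0<\mu<1$, the cooperative status $\mathbf w_k(i)$ and the isolated status $\mathbf z_k(i)$ start from zero and obey

$$
\begin{aligned}
\mathbf w_k(i)&=\sum_{\ell=1}^S a_{k\ell}\big[(1-\mu)\mathbf w_\ell(i-1)+\mu\,\mathbf d_\ell(i)\big],\\
\mathbf z_k(i)&=(1-\mu)\mathbf z_k(i-1)+\mu\,\mathbf d_k(i).
\end{aligned} \tag{2}
$$

As in the theorem of [1], clustering is assumed to be error-free. Thus $A=[a_{k\ell}]$ is a deterministic, nonnegative, right-stochastic matrix, with $a_{k\ell}=0$ whenever $k$ and $\ell$ lie in different clusters. We assume nothing else about $A$, so the particular weights chosen in [1] are covered. The powers $A^j=[b_{k\ell}(j)]$ inherit these properties.

The weights $\varepsilon_j\triangleq\sqrt\mu\,(1-\mu)^{j-1}$ satisfy

$$
\varepsilon_j\le\sqrt\mu,\qquad \sum_{j=1}^\infty\varepsilon_j^2=\frac1{2-\mu}\le 1. \tag{3}
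$$

Iterating (2) gives

$$
\begin{bmatrix}\mathbf w_k(i)\\ \mathbf z_k(i)\end{bmatrix}=\sqrt\mu\sum_{j=1}^i\mathbf q_k(i,j),
\qquad
\mathbf q_k(i,j)\triangleq\varepsilon_j\sum_{\ell=1}^S
\begin{bmatrix}b_{k\ell}(j)\,\mathbf d_\ell(i-j+1)\\ \delta_{k\ell}\,\mathbf d_\ell(i-j+1)\end{bmatrix}, \tag{4}
$$

where $\delta_{k\ell}$ is the Kronecker delta. The vectors $\mathbf q_k(i,j)$ form the triangular array studied in [1].

## 3. STEADY-STATE CHARACTERIZATION

We use one external result, the continuity theorem for moment generating functions: *if random vectors $\mathbf r_n$ and $\mathbf r$ in $\mathbb R^d$ have everywhere finite moment generating functions, and $\mathbb E e^{\theta^T\mathbf r_n}\to\mathbb E e^{\theta^T\mathbf r}$ for every $\theta\in\mathbb R^d$, then $\mathbf r_n\to\mathbf r$ in distribution.* The scalar case is in [9], and the vector case follows by the Cramér–Wold device [10, Th. 29.4].

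Fix an agent $k$. Let $\Lambda$ be the $H\times H$ covariance matrix of $\mathbf d_k(1)$, and set

$$
\beta_\mu\triangleq\sum_{j=1}^\infty\varepsilon_j^2\sum_{\ell=1}^S b_{k\ell}^2(j),
\qquad
\gamma_\mu\triangleq\sum_{j=1}^\infty\varepsilon_j^2\,b_{kk}(j). \tag{5}
$$

**Theorem 1** (Marano and Sayed [1]) *In the model of Section 2, let $p_h(x)>0$ for all $h$ and all $x\in\mathcal X$. As $i\to\infty$, the sum $\sum_{j=1}^i[\mathbf q_k(i,j)-\mathbb E\mathbf q_k(i,j)]$ converges in distribution to a vector $\mathbf s_\mu$. As $\mu\to0$, $\mathbf s_\mu$ converges in distribution to $\mathcal N(0,\Sigma)$, where*

$$
\Sigma=\begin{pmatrix}\beta_k(A)\,\Lambda&\gamma_k(A)\,\Lambda\\ \gamma_k(A)\,\Lambda&\tfrac12\,\Lambda\end{pmatrix}. \tag{6}
$$

*Here the limits $\beta_k(A)\triangleq\lim_{\mu\to0}\beta_\mu$ and $\gamma_k(A)\triangleq\lim_{\mu\to0}\gamma_\mu$ exist, and*

$$
0\le\gamma_k(A)\le\frac12,\qquad \frac1{2S}\le\beta_k(A)\le\frac12. \tag{7}
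$$

The matrix $\Sigma$ may be singular. Its size is $2H\times2H$, which is misprinted as $2S\times2S$ in [1].

PROOF Only agents in the cluster $\mathcal C$ of $k$ contribute to (4). For $\ell\in\mathcal C$ and $j\ge1$, the vectors $\mathbf y_\ell(j)\triangleq\mathbf d_\ell(j)-\mathbb E\mathbf d_\ell(j)$ are independent, identically distributed and bounded, with mean zero and covariance $\Lambda$. Reversing the order of the times $1,\dots,i$ shows that the centered sum in the theorem is distributed as the $i$-th partial sum of

$$
\mathbf s_\mu\triangleq\sum_{j=1}^\infty\varepsilon_j\sum_{\ell\in\mathcal C}
\begin{bmatrix}b_{k\ell}(j)\,\mathbf y_\ell(j)\\ \delta_{k\ell}\,\mathbf y_\ell(j)\end{bmatrix}. \tag{8}
$$

This series is dominated by a deterministic geometric series, so it converges uniformly. That settles the limit $i\to\infty$.

The function $\psi(t)\triangleq\log\mathbb E e^{t^T\mathbf y_k(1)}$ is smooth on $\mathbb R^H$, since the expectation is a finite sum of positive exponentials. At the origin its value and gradient vanish, and its Hessian is $\Lambda$. Hence $\psi(t)=\frac12t^T\Lambda t+O(\|t\|^3)$ on bounded sets.

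Fix $\theta=[u^T,v^T]^T$ with $u,v\in\mathbb R^H$. The vectors $\tau_{j\ell}\triangleq b_{k\ell}(j)u+\delta_{k\ell}v$ have norm at most $\|u\|+\|v\|$. By independence and the uniform convergence of (8),

$$
\begin{aligned}
\log\mathbb E e^{\theta^T\mathbf s_\mu}
&=\sum_{j=1}^\infty\sum_{\ell\in\mathcal C}\psi(\varepsilon_j\tau_{j\ell})
=\sum_{j=1}^\infty\varepsilon_j^2\Big[\frac12\sum_{\ell\in\mathcal C}\tau_{j\ell}^T\Lambda\tau_{j\ell}+O(\varepsilon_j)\Big]\\
&=\frac12\Big[\beta_\mu\,u^T\Lambda u+2\gamma_\mu\,u^T\Lambda v+\frac{v^T\Lambda v}{2-\mu}\Big]+O(\sqrt\mu).
\end{aligned} \tag{9}
$$

The implied constants do not depend on $j$ or $\mu$, and the last step uses (3). Provided that $\beta_\mu$ and $\gamma_\mu$ converge, (9) tends to $\frac12\theta^T\Sigma\theta$, and $\Sigma$ is positive semidefinite because $\tau_{j\ell}^T\Lambda\tau_{j\ell}\ge0$. The continuity theorem then gives $\mathbf s_\mu\to\mathcal N(0,\Sigma)$ in distribution.

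To see that they converge, note that for any nonnegative right-stochastic matrix $P$,

$$
\sum_{j=1}^\infty\varepsilon_j^2P^j=\mu P\big[I-(1-\mu)^2P\big]^{-1}. \tag{10}
$$

The entries of (10) are rational in $\mu$ by Cramer's rule, and they lie in $[0,1]$ for $0<\mu<1$ by (3). They therefore have no pole at $\mu=0$, and so converge as $\mu\to0$. For $\gamma_\mu$, take $P=A$. For $\beta_\mu$, take $P=A\otimes A$, whose $j$-th power has $b_{k\ell}^2(j)$ in position $((k,k),(\ell,\ell))$.

Finally, each row of $A^j$ is a probability vector, so $0\le b_{kk}(j)\le1$ and $1/S\le\sum_\ell b_{k\ell}^2(j)\le1$. Since $\sum_j\varepsilon_j^2\to1/2$, the bounds (7) follow from (5). ■

The two limits can also be taken together. Stopping the series in (9) at $j=i$ changes each of $\beta_\mu$, $\gamma_\mu$ and $1/(2-\mu)$ by at most $\sum_{j>i}\varepsilon_j^2\le e^{-2\mu i}$, and the remainder stays $O(\sqrt\mu)$ uniformly in $i$. The centered sum in Theorem 1 therefore converges to $\mathcal N(0,\Sigma)$ whenever $\mu\to0$ and $\mu i\to\infty$.

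## 4. COMPARATIVE ASSESSMENT

The proof in [1] reaches the Gaussian limit in four steps:

1. It computes the limiting covariance block by block.
2. It reduces the Lindeberg condition to a Lyapunov condition.
3. It bounds $\mathbb E\|\mathbf q_k(i,j)\|^{2+\delta}$ through a chain of inequalities.
4. It applies the multivariate Lindeberg–Feller theorem.

Equation (9) and the continuity theorem replace all four. The saving is possible because the array has a special structure. Every summand is built from linear images of independent copies of one bounded vector, so the single function $\psi$ describes the whole array. Its quadratic term produces all the blocks of $\Sigma$, and its remainder is controlled by (3). The work has not been moved into the cited result, which says nothing about sums, independence or Gaussian laws. The usual proof of the Lindeberg–Feller theorem itself ends with a continuity theorem of this kind, after a Taylor expansion and a truncation argument.

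Equations (8) and (10) also settle two points that [1] leaves implicit: the existence of a limiting distribution at fixed $\mu$, and the existence of $\beta_k(A)$ and $\gamma_k(A)$. A reader who takes the latter for granted, as [1] does, can skip (10).

The other Gaussian limits cited in Section 1 do not give Theorem 1 as they stand. Those of [2, 3] concern scalar sums with purely geometric weights, and [3] first constructs a contracting operator on a metric space of distributions. The single-task results assume that $A$ is doubly stochastic with a spectral gap [4], or primitive [5]. The proof above needs no convergence of $A^j$, so it treats disconnected clusters and periodic matrices without separate cases. On the other hand, it uses the boundedness of the log-likelihoods. This follows from the hypotheses of Theorem 1, whereas [2–5] also allow unbounded data.

## 5. CONCLUSION

The Gaussian limit of [1] follows, under its original hypotheses, from one expansion of the logarithmic moment generating function of the steady-state. The argument applies to every fixed stochastic combination matrix that does not mix clusters. Like the original theorem, it does not cover a combination matrix estimated from the data, for which the independence used in (9) is lost.

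## 6. REFERENCES

[1] S. Marano and A. H. Sayed, "Adaptation and learning in multi-task decision systems," in *Proc. IEEE ICASSP*, 2020.

[2] H. U. Gerber, "The discounted central limit theorem and its Berry-Esséen analogue," *Ann. Math. Statist.*, vol. 42, no. 1, pp. 389–392, 1971.

[3] G. Katriel, "A quantitative discounted central limit theorem using the Fourier metric," arXiv:1804.02855, 2018.

[4] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, pp. 4710–4732, 2016.

[5] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," arXiv:2004.02494, 2020.

[6] S. Marano and A. H. Sayed, "Decision learning and adaptation over multi-task networks," arXiv:1912.05967, 2019.

[7] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity," *IEEE Trans. Signal and Inf. Process. over Networks*, vol. 2, no. 4, pp. 442–460, 2016.

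[8] D. Blackwell, "Discrete dynamic programming," *Ann. Math. Statist.*, vol. 33, no. 2, pp. 719–726, 1962.

[9] J. H. Curtiss, "A note on the theory of moment generating functions," *Ann. Math. Statist.*, vol. 13, no. 4, pp. 430–433, 1942.

[10] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, New York, 1995.
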